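# Clustering Is Easy When Few Clusterings Are Near-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Awasthi, Blum and Sheffet [ABS10a] showed that $k$-median is solvable in polynomial time when all $(1+\alpha)$-approximate sets of centers induce the same Voronoi partition. We show that uniqueness is not needed: it is enough that the *number* of such partitions be polynomial.

For every fixed $\alpha>0$, we give a randomized algorithm that solves $k$-median and $k$-means exactly in any finite metric. Its running time is polynomial in the input length and in a given upper bound $N$ on the number of partitions induced by $(1+\alpha)$-approximate solutions. Nothing is assumed about separation, cluster sizes or $k$. The algorithm also lists all near-optimal fixed points of the discrete Lloyd iteration. For Euclidean $k$-means with unrestricted centers, in a space that the data do not span, we list all near-optimal Voronoi partitions. Under standard complexity assumptions, the dependence on $N$ cannot be made subpolynomial.

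## 1 Introduction

An objective such as $k$-median or $k$-means is usually a means to an end. One wants a partition of the data, and hopes that partitions of low cost are good ones. The optimization is hard: for $k$-median with given candidate centers, the approximation threshold is $1+2/e$ unless P = NP [JMS02, Ope26b]. However, if a huge number of partitions have nearly optimal cost, then the objective says little about the data. One may therefore hope that clustering is "difficult only when it does not matter" [DLS12]. Ben-David [Ben15] surveys the evidence for this thesis and finds it far from established.

Most of that evidence concerns instances in which a single clustering stands out. Perturbation resilience [BL10, ABS10a, AMM17] requires the optimum to survive changes in the distances. Approximation stability [BBG09] requires every near-optimal clustering to be close to a target. Awasthi, Blum and Sheffet [ABS10a] observed that one should constrain only *Voronoi-based* clusterings, in which each point goes to its nearest center. They proved that $k$-median is polynomial-time solvable if all Voronoi-based $(1+\alpha)$-approximations coincide.

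Their proof uses the fact that deleting any center is expensive, which forces the clusters apart. This condition, also studied in [ORSS06], yields a PTAS when a deletion costs a constant fraction of the optimum [ABS10b, CS17]. When it costs only a $1/\log n$ fraction, the polynomial-time algorithms known give constant factors [CGL+25, BCF+26, Ope26a], and Gap-ETH rules out a PTAS [CGK+19].

Data often admit several good clusterings, and an objective that narrows exponentially many partitions down to a short list is still informative. Is that alone enough to make the problem easy? In this paper we show that it is.

### 1.1 Our Results

Let $N_\alpha$ be the number of distinct Voronoi partitions induced by $(1+\alpha)$-approximate solutions, and let $\ell$ be the input length. Fix constants $\alpha>\beta\ge0$.

Our main result (Theorem 13) is that, given any $N\ge N_\alpha$, we can find an optimal $k$-median or $k$-means solution in randomized time $(\ell N)^{O(1)}$. The Voronoi stability theorem of [ABS10a] for finite metrics is the case $N=1$. In the same time we list every Lloyd fixed point of cost at most $(1+\beta)\mathsf{OPT}$. Thus, unless NP $\subseteq$ BPP, every NP-hard family of instances has superpolynomially many different partitions within 1% of the optimum.

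We then allow Steiner points. For Euclidean $k$-means, with centers in a space of dimension larger than the span of the data, we list every $(1+\beta)$-approximate Voronoi partition in time $(\ell N)^{O(1)}$ (Theorem 16). Section 5 shows that three natural strengthenings of our results are impossible under standard assumptions.

The main proof has three steps. First, we show that having few partitions forces the cost vectors of near-optimal solutions to have VC dimension $O(\log N)$. Second, we guess distances on a sample of $O(\log N)$ points. A continuity argument shows that *every* solution consistent with the guess is near-optimal. Third, we search this exponentially large family exactly, using a counting procedure to discover its few partitions.

The use of a constant-factor reference solution, most of whose clusters match optimal ones, follows [CS17, CGL+25]. Sampling points by their cost and guessing radii follows [CGK+19, CGL+25]; see also [BCF+26, Ope26a]. The reconstruction from counts in Lemma 11 is the method of Chakrabarty and Huang [CH12]. Outputting a list of clusterings was proposed in [BBV08].

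## 2 Notation and Preliminaries

We are given $n$ data points $X$, $m$ candidate centers $F$, an integer $k$, and a metric $d$ on $X\cup F$. Points may coincide, and $F=X$ is allowed. Let $c(y,z)=d(y,z)^p$, where $p=1$ for $k$-median and $p=2$ for $k$-means. The values of $c$ are rational. Logarithms are to base 2.

For $T\subseteq F$, let $c(x,T)=\min_{f\in T}c(x,f)$ and $\mathrm{cost}(T)=\sum_{x\in X} c(x,T)$. A *solution* is a nonempty set of at most $k$ centers, and $\mathsf{OPT}$ is the least cost of a solution.

Ties are broken by a fixed order on $F$. We say $f$ *beats* $f'$ at $x$ if $f$ is closer to $x$, or equally close and earlier. The *cell* of $f\in T$ is the set of points at which $f$ beats the rest of $T$. The nonempty cells form an unlabeled partition $V(T)$. For nonempty $Y\subseteq X$, let $\mathrm{cost}(Y,f)=\sum_{x\in Y}c(x,f)$. The *best center* of $Y$ is the first $f\in F$ minimizing this sum.

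**Definition 1** *$N_\alpha$ is the number of distinct partitions $V(T)$, where $T$ ranges over solutions of cost at most $(1+\alpha)\mathsf{OPT}$.*

**Definition 2** *A set of centers is a* fixed point *if each of its members has a nonempty cell and is the best center of that cell.*

**Fact 3** *Start from any solution, and repeatedly drop a center with an empty cell or replace a center by the best center of its cell. This reaches a fixed point without ever increasing the cost. In particular, some optimal solution is a fixed point.*

**Proof:** Each change lexicographically decreases the triple (cost, number of centers, sum of their positions in $F$). ■

We also use the following observation. Join each member of a finite set to a nearest other member. Every subgraph of this *nearest-neighbor graph* has no more edges than vertices, so the graph is 3-colorable.

## 3 Few Near-Optimal Partitions in Finite Metrics

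### 3.1 Comparison with Stability Notions

Stability to Voronoi-based $(1+\alpha)$-approximations says that $N_\alpha=1$. A polynomial bound on $N_\alpha$ implies none of the stability notions above. For example, let $k\approx\log n$, and take $2k$ equal groups of coincident points at mutual distance 1, with one candidate center per group. Then $N_\alpha\le4^k=O(n^2)$. Yet two optimal partitions can differ on a constant fraction of the points, and deleting a center costs only $\mathsf{OPT}/k$.

Note also that $N_\alpha$ counts partitions. Even when $N_\alpha=1$, there may be exponentially many near-optimal sets of centers, so we cannot enumerate those.

### 3.2 The Algorithm

We describe how to find fixed points with exactly $k$ centers. The procedure is repeated for all smaller values of $k$. The cases $k=1$ and $\mathsf{OPT}=0$ are trivial, and we assume $N\ge2$.

Constants hidden in $O(\cdot)$ depend only on $\alpha$ and $\beta$, which we take to be rational. Let $\kappa\ge1+\beta$ bound the ratio of a constant-factor approximation algorithm [AGK+04, ANSW17]. Set
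$$\gamma=\min\Big\{1,\frac{\alpha-\beta}{1+\beta}\Big\},\qquad \eta=\frac\gamma6,\qquad K=8\Big(1+\frac1\eta\Big),\qquad \epsilon=\frac{\eta}{(2K+1)\kappa}.$$
Then $\epsilon<\eta/100$, and for all $\lambda,\mu,\nu\ge0$,
$$(\lambda+2\mu+\nu)^p\le(1+\eta)\lambda^p+K(\mu^p+\nu^p).\tag{1}$$

**The reference solution.** Compute a $\kappa$-approximation $A$, padded to exactly $k$ centers. Let $u=\mathrm{cost}(A)$, and give each point the weight $w(x)=c(x,A)$.

For $a\in A$, let $X_a$ be its cell, $n_a=|X_a|$, $\rho_a=d(a,A\setminus\{a\})$ and $\Delta_a=n_a\rho_a^p$. Define
$$C_a=\{x\in X: d(x,a)<\rho_a/5\},$$
$$I_a=\{f\in F: d(f,a)<\epsilon\rho_a\},\qquad H_a=\{f\in F: d(f,a)<\rho_a/2\}.$$
We call $C_a\subseteq X_a$ the *core* of $a$. The sets $H_a\supseteq I_a$ are pairwise disjoint. Let
$$\mathcal L=\Big\{L\subseteq A:\ \sum_{a\in L}\Delta_a\le(25+4\kappa/\epsilon^2)\,u\Big\}.$$
Let $t$ be the largest size of a member of $\mathcal L$, or 1 if that size is 0. Let $q=\lfloor\delta t\rfloor$, where $\delta$ is the constant of Lemma 5.

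**Sketches.** Draw a sample $Q$ of $\Theta(\log N)$ independent points, each with probability proportional to $w$. A *sketch* consists of the following guesses. The constants in their bounds come from the analysis.

1. A set $L\in\mathcal L$. It determines $J=L\cup\{a:w(X_a)>\epsilon u/t\}$ and $P=A\setminus J$. Note that $|J|\le t+t/\epsilon$.
2. A set $G\subseteq F$ of size $O(1)$.
3. A threshold for each $x\in Q$, which is a multiple of $\epsilon w(x)$, and a threshold for each $a\in J$ with $n_a>0$, which is a multiple of $\epsilon u/(|J|n_a)$. The multipliers are nonnegative integers with sum $O(\log N)$. A location $y$ with its threshold is a *demand*. A set $T$ *meets* the demand if $c(y,T)$ is at most the threshold.
4. A number $r=O(1)$, block sizes $q_1,\dots,q_r\le q$ with $|G|+|P|+\sum_b q_b=k$, and a label in $\{0,\dots,r\}$ for each demand.
5. An integer budget $h=O(k)$.

A *configuration* for the sketch is a tuple $(T_0,\dots,T_r)$ of disjoint subsets of $F\setminus G$ such that:

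- $T_0$ consists of one center $v_a\in I_a$ for each $a\in P$, and $\sum_{a\in P}\lceil k\cdot\mathrm{cost}(C_a,v_a)/(\epsilon u)\rceil\le h$;
- for $b\ge1$, the set $T_b$ has size $q_b$ and meets every demand labeled $b$.

The configuration *opens* the solution $T=G\cup T_0\cup\dots\cup T_r$.

**The scan.** List $F$ as $f_1,\dots,f_m$ so that each $H_a$ is an interval. (This does not change the tie-breaking order.) Let $F_j=\{f_1,\dots,f_j\}$.

For nonempty $R\subseteq F_j$, consider any opened solution $T$ with $T\cap F_j=R$. The union of the cells that the members of $R$ have in $T$ is a *territory* of $(R,j)$.

> **for** every sketch **do**
>
> &emsp;Set $\mathcal R_0=\{\emptyset\}$.
>
> &emsp;**for** $j=1$ to $m$ **do**
>
> &emsp;&emsp;Set $\mathcal R_j=\{\emptyset\}$.
>
> &emsp;&emsp;**for** every nonempty $R$ of the form $R'$ or $R'\cup\{f_j\}$, with $R'\in\mathcal R_{j-1}$, **do**
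>
> &emsp;&emsp;&emsp;List the territories of $(R,j)$, using Lemma 11.
>
> &emsp;&emsp;&emsp;Add $R$ to $\mathcal R_j$ if, for some territory $U$, $R$ is a fixed point on the data set $U$.
>
> &emsp;Output the nonempty members of $\mathcal R_m$.

### 3.3 Proof of Correctness

Assume $N\ge N_\alpha$. Let $S$ be a solution that is a fixed point, with cost $Z\le(1+\beta)\mathsf{OPT}$, and consider the run with $k=|S|$. We show that this run outputs $S$ with probability at least $1/2$.

We have $Z/\kappa\le u\le\kappa Z$. Since $(1+\gamma)(1+\beta)\le1+\alpha$, we also have:

$(*)$ *The sets of at most $k$ centers with cost at most $(1+\gamma)Z$ induce at most $N$ partitions.*

Let $s_a$ be a center of $S$ nearest to $a\in A$. By the triangle inequality,
$$\sum_{a\in A}n_a\,c(a,S)\le\sum_{x}\big(d(x,A)+d(x,S)\big)^p\le2(u+Z)\le4\kappa u.\tag{2}$$

Call $a$ *lost* if $C_a=\emptyset$ or $s_a\notin I_a$. From now on $L$ is the set of lost centers, and $J,P$ are the sets it determines. Let $S_0=\{s_a:a\in P\}$. These centers are distinct, so $|S\setminus S_0|=|J|$.

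**Fact 4** *We have $L\in\mathcal L$, and hence $|L|\le t$. If $a$ is not lost and $x\notin C_a$, then $d(x,s_a)\ge\rho_a/10$.*

**Proof:** If $C_a=\emptyset$ then $\Delta_a\le25w(X_a)$. If $s_a\notin I_a$ then $\Delta_a\le\epsilon^{-2}n_ac(a,S)$. Summing and using (2) gives the first statement. For the second, $d(x,s_a)\ge(1/5-\epsilon)\rho_a$. ■

#### 3.3.1 Deleting Centers

**Lemma 5** *There is a constant $\delta\in(0,1/48]$ for which the following holds when $q\ge1$. Every $B\subseteq F$ with $|B|\ge k-q$ and $\mathrm{cost}(B)\le(1+\gamma/2)Z$ contains $4q$* spare *centers: deleting any $2q$ or fewer of them leaves cost at most $(1+\gamma)Z$.*

**Proof:** Take a member of $\mathcal L$ of size $t$, and 3-color the nearest-neighbor graph of $A$. Delete from $A$ the largest color class of that member, obtaining $A'$ with $|A'|\le k-t/3$. The nearest neighbor of every deleted center survives. So $\mathrm{cost}(A')$ is at most $2u$ plus twice the sum of the deleted $\Delta_a$, which is $O(Z)$.

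Let $B_0$ consist of one nearest center in $B$ for each member of $A'$. Then $d(x,B_0)\le2d(x,A')+d(x,B)$. Hence $\mathrm{cost}(B_0)\le\kappa'Z$ for a constant $\kappa'\ge1$ that does not depend on $\delta$.

Give each $f\in B\setminus B_0$ a price, equal to the sum of $c(x,B_0)$ over its cell in $B$. Deleting a subset of $B\setminus B_0$ increases the cost by at most its total price. There are at least $t/3-q\ge t/6$ priced centers, and their prices sum to at most $\kappa'Z$. So at least $t/12\ge4q$ of them have price at most $12\kappa'Z/t$. Any $2q$ of these have total price at most $24\delta\kappa'Z$. Take $\delta=\gamma/(48\kappa')$. ■

**Fact 6** *For $E\subsetneq S$, at most $2^{|E|}$ subsets of $S$ induce the partition $V(S\setminus E)$.*

**Proof:** Mark one point in each cell of $S$. In any subset of $S$, each surviving center keeps its marked point. So the partition has $k-|E|$ parts, and a subset inducing it is specified by choosing one marked point in each part. If the parts contain $h_1,h_2,\dots$ marked points, there are $\prod h_i\le2^{\sum(h_i-1)}=2^{|E|}$ choices. ■

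**Lemma 7** *We have $t=O(\log N)$ and $|\mathcal L|\le(nN)^{O(1)}$.*

**Proof:** If $q\ge1$, there are $\binom{4q}{q}\ge4^q$ ways to delete $q$ spare centers from $S$. By $(*)$ and Fact 6, $4^q\le2^qN$. Hence $q\le\log N$, and $t<(q+1)/\delta=O(\log N)$.

Call $a$ *regular* if it is not lost and $d(s_a,S\setminus\{s_a\})\le3\rho_a$. We claim that at most $2t$ centers of $A$ are not regular. Suppose $a$ is neither lost nor regular, and let $a'$ be its nearest neighbor in $A$. Since
$$d(s_a,s_{a'})\le2d(s_a,a')\le2(1+\epsilon)\rho_a\le3\rho_a,$$
we must have $s_{a'}=s_a\in I_a$. So $a'$ is lost, and $a'$ determines $a$. The claim follows from $|L|\le t$.

Give a regular center $a$ the price $\sum_x(d(x,s_a)+3\rho_a)^p$, summed over the cell of $s_a$. A point of $C_a$ contributes at most $(4\rho_a)^p$. By Fact 4, any other point contributes at most $31^pc(x,S)$. Therefore the regular centers in any member of $\mathcal L$ have total price $O(Z)$.

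Now 3-color the nearest-neighbor graph of $S$, and give $a$ the color of $s_a$. Call a set of at most $t$ regular centers *light* if it has one color and total price at most $\gamma Z$. Deleting the corresponding centers from $S$ leaves their nearest neighbors in place, so the cost stays at most $(1+\gamma)Z$. By $(*)$ and Fact 6, there are at most $2^tN$ light sets.

The regular part of a member of $\mathcal L$ splits into $O(1)$ singletons and light sets: take centers of price above $\gamma Z/2$ as singletons, and pack the rest greedily within each color. Thus $|\mathcal L|\le4^t(k+2^tN)^{O(1)}$. Finally, $k\le n$ because the cells of $S$ are nonempty. ■

#### 3.3.2 A Small Sample Suffices

For $x$ with $w(x)>0$, let $\varphi(x)$ be $c(x,S)$ rounded up to a multiple of $\epsilon w(x)$. Define
$$\mathrm{Bad}(B)=\{x:\ w(x)>0,\ c(x,B)>\varphi(x)\},$$
$$\mathcal B=\{B\subseteq F:\ S_0\subseteq B,\ |B|\le k+q,\ \mathrm{cost}(B)\le(1+\gamma/2)Z\}.$$
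Neither definition depends on $Q$. The next lemma turns our bound on partitions into a statement about costs.

**Lemma 8** *If $q\ge1$, the family $\{\mathrm{Bad}(B):B\in\mathcal B\}$ has VC dimension $O(\log N)$.*

**Proof:** Let $Y$ be a shattered set of size $D$. We may assume $D\ge q$. Given $Y'\subseteq Y$, choose $B,B'\in\mathcal B$ with $\mathrm{Bad}(B)\cap Y=Y'$ and $\mathrm{Bad}(B')\cap Y=Y\setminus Y'$. Then $y\in Y$ lies in $Y'$ if and only if some center of $B'\setminus B$ beats all of $B$ at $y$.

We have $|B'\setminus B|\le|J|+q=O(q)$, since $q\ge\delta t/2$. Split $B'\setminus B$ into a constant number $r'$ of sets $W_1,\dots,W_{r'}$, each of size at most $q$.

Next, write $B=B_1\cup B_2$, where each $B_i$ has at most $k-q$ centers and cost at most $(1+\gamma)Z$. If $|B|\le k-q$, take $B_1=B_2=B$. Otherwise obtain $B_1$ and $B_2$ by deleting two disjoint sets of $2q$ spare centers.

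Let $U_{j,i}$ be the union of the cells of $W_j$ in the solution $W_j\cup B_i$. Then
$$Y'=Y\cap\bigcup_{j=1}^{r'}(U_{j,1}\cap U_{j,2}).$$
Each $W_j\cup B_i$ is counted in $(*)$. So $Y\cap U_{j,i}$ is a union of at most $q$ parts of one of $N$ partitions of $Y$, which leaves at most $N(eD/q)^q$ possibilities. Since every $Y'$ arises this way,
$$2^D\le\big(N(eD/q)^q\big)^{2r'}.$$
Using $\log(eD/q)\le D/(4r'q)+O(1)$, we get $D=O(\log N+q)=O(\log N)$. ■

The $\epsilon$-net theorem [HW87] states that, for a family of VC dimension at most $D$, a sample of $O(\frac D\epsilon\log\frac1\epsilon)$ independent points hits every member of measure above $\epsilon$ with probability at least $3/4$. (This form of the bound is from [BEHW89].)

Also, the multiplier $\varphi(x)/(\epsilon w(x))$ of a sampled point has expectation at most $1+Z/(\epsilon u)=O(1)$. By Markov's inequality, with probability at least $1/2$ both of the following hold:

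- the multipliers of the points of $Q$ sum to $O(\log N)$;
- if $q\ge1$, then $Q$ hits every set $\mathrm{Bad}(B)$, $B\in\mathcal B$, of weight above $\epsilon u$.

We assume from now on that they do.

#### 3.3.3 The Correct Sketch

The correct sketch uses the lost set $L$. The threshold of $x\in Q$ is $\varphi(x)$. The threshold of $a\in J$ is $c(a,S)$, rounded up to the prescribed multiple. By (2), the latter multipliers sum to $O(|J|)=O(\log N)$. The solution $S$ meets all these demands.

Let $\sigma(x)=\epsilon u/(|J|n_a)$ if $x\in X_a$ with $a\in J$, and $\sigma(x)=0$ otherwise. Then $\sum_x\sigma(x)\le\epsilon u$. Put
$$g(x)=(1+\eta)c(x,S)+K\big(w(x)+\sigma(x)\big),$$
so that $\sum_xg(x)=O(Z)$.

If $q=0$, then $|J|=O(1)$, and we take $G=S\setminus S_0$ and $r=0$.

Otherwise, start with $G=\emptyset$, where $c(x,\emptyset)=\infty$. Keep adding a center of $S\setminus S_0$ to $G$ as long as this decreases $\sum_x\min\{g(x),c(x,G)\}$ by more than $\eta Z$. The process stops with $|G|=O(1)$, and then
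$$\sum_x\big(\min\{g(x),c(x,G)\}-c(x,s)\big)_+\le\eta Z\qquad\text{for all }s\in S\setminus S_0.\tag{3}$$
Split $S\setminus(S_0\cup G)$ into $r=O(1)$ blocks $S_1,\dots,S_r$ of sizes $q_b\le q$.

Label a demand 0 if $G\cup S_0$ meets it. Otherwise label it by a block that meets it. Let $h$ be the budget used by the choice $v_a=s_a$. By (2), $\sum_{a\in P}\mathrm{cost}(C_a,s_a)=O(u)$, so $h=O(k)$.

This is a valid sketch, and its configuration $(S_0,\dots,S_r)$ opens $S$.

Call $B\subseteq F$ *admissible* if $S_0\subseteq B$, $|B|\le k+q$, and $B$ meets all demands. Define
$$\mathrm{exc}(B)=\sum_x\big(c(x,B)-c(x,S)\big)_+.$$

**Claim 9** *Let $B$ be admissible. Then (a) $c(x,B)\le g(x)$ for all $x$, and (b) if $q\ge1$ and $\mathrm{exc}(B)\le3\eta Z$, then $\mathrm{exc}(B)\le2\eta Z$.*

**Proof:** Let $x\in X_a$. We have $d(a,B)\le d(a,S)+\sigma(x)^{1/p}$. For $a\in P$ this holds because $s_a\in B$, and for $a\in J$ because $B$ meets the demand of $a$. So
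$$d(x,B)\le d(x,S)+2d(x,a)+\sigma(x)^{1/p},$$
and (1) gives (a).

For (b), $\mathrm{cost}(B)\le(1+3\eta)Z=(1+\gamma/2)Z$, so $B\in\mathcal B$. As $B$ meets the demands, $\mathrm{Bad}(B)$ misses $Q$ and therefore has weight at most $\epsilon u$. Apply (a) to the points of $\mathrm{Bad}(B)$ and to the points of weight 0. Every other point contributes at most $\epsilon w(x)$. Hence $\mathrm{exc}(B)\le\eta Z+(2K+1)\epsilon u\le2\eta Z$. ■

The sample only controls solutions already known to be near-optimal. However, part (b) gives an interval of forbidden values for the excess, and we can reach any configuration by steps too small to cross it.

**Lemma 10** *Every configuration of the correct sketch opens a solution of cost at most $(1+\gamma)Z$.*

**Proof:** Let $(T_0,\dots,T_r)$ open $T$. We first show that $B^*=G\cup S_0\cup T_1\cup\dots\cup T_r$ has excess at most $2\eta Z$.

If $r=0$, then $B^*=S$. Otherwise start from $S$, and for $b=1,\dots,r$, add $T_b$ and then remove the members of $S_b$ one at a time. More precisely, the intermediate sets are
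$$G\cup S_0\cup T_1\cup\dots\cup T_b\cup S_b'\cup S_{b+1}\cup\dots\cup S_r,\qquad S'_b\subseteq S_b.$$
All of them are admissible and contain $G$.

The excess starts at 0, and adding centers cannot increase it. If removing $s$ produces $B$, the excess increases by at most $\sum_x(c(x,B)-c(x,s))_+$. By Claim 9(a) and (3), this is at most $\eta Z$. So if the excess is at most $2\eta Z$ before a step, it is at most $3\eta Z$ afterwards, and then at most $2\eta Z$ by Claim 9(b). By induction, $\mathrm{exc}(B^*)\le2\eta Z$.

It remains to replace $S_0$ by $T_0$. Let $C=\bigcup_{a\in P}C_a$, and let $Z_C=\sum_{x\in C}c(x,S)$.

*Points outside $C$.* If such a point uses $s_a\in S_0$ in $B^*$, Fact 4 gives
$$d(x,v_a)\le d(x,s_a)+2\epsilon\rho_a\le(1+20\epsilon)d(x,s_a).$$
Otherwise its center is still open in $T$. Since $(1+20\epsilon)^p\le1+\eta$, these points pay at most $(1+\eta)(Z-Z_C+2\eta Z)$ in total.

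*Points in $C$.* By the budget constraint, they pay at most $\sum_{a\in P}\mathrm{cost}(C_a,s_a)+\epsilon u$.

If $S\cap H_a=\{s_a\}$, then $s_a$ is the nearest center of $S$ for all of $C_a$, because $1/5+\epsilon<1/2-1/5$. At least $k-t$ of the disjoint sets $H_a$ contain a center of $S$, so at most $t$ of them contain two. The cores of those exceptional $a$ that lie in $P$ have total weight at most $\epsilon u$. On these cores, $d(x,s_a)\le d(x,S)+2d(x,a)$, so $c(x,s_a)\le(1+\eta)c(x,S)+Kw(x)$ by (1).

The points of $C$ therefore pay at most $(1+\eta)Z_C+(K+1)\epsilon u$. Altogether,
$$\mathrm{cost}(T)\le(1+\eta)(1+2\eta)Z+\eta Z\le(1+\gamma)Z.\qquad■$$

#### 3.3.4 The Scan

**Lemma 11** *For any sketch, if $(R,j)$ has $M$ territories, they can be listed in time $(\ell N(M+1))^{O(1)}$.*

**Proof:** Given $F^+,F^-\subseteq F$, we can count the configurations that open all of $F^+$ and none of $F^-$. Go through $f_1,\dots,f_m$, deciding which set $T_b$, if any, receives each center. A dynamic program needs to remember only:

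- the current block sizes;
- which demands have been met by their own block;
- the budget used so far;
- whether $v_a$ has been chosen in the current interval $H_a$.

There are $O(\log N)$ demands, so there are $(nN)^{O(1)}$ states. The counts have $O(m)$ bits.

Now consider only configurations with $T\cap F_j=R$. The territory contains a given set $W\subseteq X$ if and only if $T$ avoids every $f\notin F_j$ that beats all of $R$ at some point of $W$. So we can compute the number $\Gamma(W)$ of configurations whose territory contains $W$.

Write $X=\{x_1,\dots,x_n\}$. Let $\mu_i(U)$ count the configurations whose territory intersects $\{x_1,\dots,x_i\}$ in exactly $U$. The support of $\mu_i$ has at most $M$ sets, and $\mu_0(\emptyset)=\Gamma(\emptyset)$.

The support of $\mu_{i+1}$ lies among the candidates $U$ and $U\cup\{x_{i+1}\}$ with $\mu_i(U)>0$. Each candidate $W$ satisfies
$$\Gamma(W)=\sum_{\text{candidates }U\supseteq W}\mu_{i+1}(U).$$
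We solve this triangular system in order of decreasing $|W|$. The support of $\mu_n$ is the set of territories. ■

**Lemma 12** *For the correct sketch and each $j$, there are at most $2^{|J|+1}N$ territories in total, and $\mathcal R_j$ has at most $2^{|J|+1}N$ nonempty members. Moreover, $S\in\mathcal R_m$.*

**Proof:** For an opened solution $T$, record the partition $V(T)$ together with the set of its parts whose centers lie in $F_j$. By Lemma 10 and $(*)$, there are at most $N$ choices for $V(T)$.

Fix a point $x_a\in C_a$ for each $a\in P$. Its center in $T$ is at least as close to it as $v_a$. That center is therefore within $(2/5+\epsilon)\rho_a$ of $a$, and so lies in $H_a$. Thus the points $x_a$ lie in distinct parts.

Each $H_a$ is an interval of the scan order. So for all but at most one $a\in P$, whether the center of $x_a$ lies in $F_j$ does not depend on $T$. At most $k-|P|+1=|J|+1$ parts remain, and there are at most $2^{|J|+1}N$ records.

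A record determines its territory. It also determines any $R$ accepted because of it, since $R$ must consist of the best centers of the recorded parts. This proves both bounds.

Finally, each nonempty prefix $S\cap F_j$ is a fixed point on the territory it has in $S$. By induction, $S\cap F_j\in\mathcal R_j$ for all $j$. ■

### 3.4 Runtime Analysis

**Theorem 13** *Fix $\alpha>\beta\ge0$. There is a randomized algorithm that takes a finite $k$-median or $k$-means instance and an integer $N$, runs in time $(\ell N)^{O(1)}$, and outputs a list of solutions. If $N\ge N_\alpha$, then with probability at least $2/3$ the list contains every solution that is a fixed point of cost at most $(1+\beta)\mathsf{OPT}$. In particular, its cheapest member is optimal.*

**Proof:** Fix such a solution $S$, and consider the run with $k=|S|$. The family $\mathcal L$ is closed under taking subsets, so by Lemma 7 it can be listed in time $(\ell N)^{O(1)}$.

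There are $O(\log N)$ demands, with multipliers of sum $O(\log N)$ and $O(1)$ possible labels each. This gives $N^{O(1)}$ choices of thresholds and labels. The other parts of a sketch have $\ell^{O(1)}$ choices. By Lemmas 11 and 12, the scan of the correct sketch takes time $(\ell N)^{O(1)}$ and outputs $S$.

We abandon any value of $k$ for which the bounds of Lemma 7 fail, and any scan that exceeds its time bound. So the running time holds on every input.

Each sample succeeds for $S$ with probability at least $1/2$. A fixed point is determined by its partition, so there are at most $N$ solutions to find. Using $\lceil\log 3N\rceil$ independent samples for each $k$ finds them all with probability at least $2/3$. The last statement follows from Fact 3. ■

## 4 Listing All Near-Optimal Partitions with Steiner Points

We now consider $k$-means on a multiset $X\subset\mathbb Q^D$, with centers anywhere in $\mathbb R^{D+1}$. This is equivalent to working in any Euclidean space that the data do not affinely span, such as one of dimension at least $n$. The extra dimension leaves $\mathsf{OPT}$ unchanged, but it may increase $N_\alpha$.

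A solution is a list of $k$ centers, repetitions allowed, with ties broken by position. We again assume $\mathsf{OPT}>0$.

We use the standard lifting to power diagrams. For $\theta=(z_i,b_i)_{i\le k}\in\mathbb R^{k(D+1)}$, put
$$\lambda_i(x)=\|x\|^2-2\langle x,z_i\rangle+b_i,\qquad \Phi(\theta)=\sum_x\min_i\lambda_i(x)+n\max_i\big(\|z_i\|^2-b_i\big).$$
The vector $\theta$ assigns each $x$ to the first $i$ minimizing $\lambda_i(x)$.

Solutions correspond to the convex set where $b_i\ge\|z_i\|^2$ for all $i$. There, $\lambda_i(x)$ is the squared distance from $x$ to $(z_i,\sqrt{b_i-\|z_i\|^2})$, and $\Phi$ is at most the cost. Conversely, adding $\max_i(\|z_i\|^2-b_i)$ to every $b_i$ turns any $\theta$ into a solution with the same partition and cost $\Phi(\theta)$.

Call $\theta$ *generic* if $\lambda_i(x)\ne\lambda_j(x)$ for all $x$ and all $i\ne j$. For a partition $\Pi$ with at most $k$ parts, let $\mathrm{val}(\Pi)$ be the infimum of $\Phi$ over vectors with one entry per part in which every point strictly prefers the entry of its own part. Dropping unused entries shows that a generic $\theta$ with partition $\Pi$ has $\mathrm{val}(\Pi)\le\Phi(\theta)$.

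**Lemma 14** *Given rational $\tau,\xi>0$, a polynomial-time test accepts $\Pi$ if $\mathrm{val}(\Pi)<\tau$ and rejects it if $\mathrm{val}(\Pi)>(1+\xi)\tau$.*

**Proof:** The vectors in the definition of $\mathrm{val}(\Pi)$ form an open polyhedral cone. Linear programming decides whether it is empty. If it is not, then $\Phi$ is convex on its closure and has the same infimum there.

Any vector in the cone with $\Phi\le\tau$ can be shifted to a solution of the same value. Every center of that solution is within $\sqrt\tau$ of a data point. We may therefore intersect the closed cone with a box of polynomial bit size. The ellipsoid method [GLS88] minimizes $\Phi$ over this rational polytope to within $\xi\tau/3$ in polynomial time. ■

Choose a constant $\xi$, the reciprocal of an integer, with $(1+\beta)(1+\xi)^4<1+\alpha$. Let $F$ be the set of means of all multisets of $1/\xi$ data points.

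The mean of $1/\xi$ independent uniform points of a cluster has expected cost $1+\xi$ times that of its centroid [IKI94]. So every cluster has a center in $F$ that is optimal up to this factor, and the finite instance satisfies $\mathsf{OPT}\le\mathsf{OPT}_F\le(1+\xi)\mathsf{OPT}$.

Let $\tau=(1+\beta)(1+\xi)^2\mathsf{OPT}_F$. A *seed* is a solution of the finite instance that is a fixed point of cost at most $(1+\beta)(1+\xi)\mathsf{OPT}_F$. A *move* transfers all copies of one point to another part or to a new part.

**Lemma 15** *The partition of any solution of cost at most $(1+\beta)\mathsf{OPT}$ can be reached from the partition of a seed by moves, through partitions with $\mathrm{val}<\tau$.*

**Proof:** Let $\theta$ be the solution, and let $\Omega$ be its component in the open set $\{\Phi<\tau\}$. Adding tiny increasing amounts to $b_1,\dots,b_k$ gives a generic point of $\Omega$ with the same partition.

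Starting from $\theta$, move each entry with a nonempty cell along a segment to $(f,\|f\|^2)$, where $f$ is the best center in $F$ of that cell. The cost of a fixed assignment is affine in $\theta$, so $\Phi\le(1+\beta)(1+\xi)\mathsf{OPT}$ throughout.

Next apply the steps of Fact 3 to the resulting subset of $F$, leaving dropped centers in the list as unused entries. Each replacement is again a segment along which the cost of the current assignment does not increase. We arrive at a list containing a seed.

Increase $b_i$ for the unused entries until they are strictly worse for every point. Then perturb the $b_i$ slightly, following the order of $F$. This gives a generic point of $\Omega$ whose partition is that of the seed.

The hyperplanes $\{\lambda_i(x)=\lambda_j(x)\}$ are distinct for distinct choices of the location $x$ and the pair $\{i,j\}$. Their pairwise intersections have codimension at least two. Since $\Omega$ is open and connected, our two generic points are joined by a polygonal path in $\Omega$ that meets these hyperplanes finitely often and one at a time. Each meeting changes the partition by at most one move. ■

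**Theorem 16** *Fix $\alpha>\beta\ge0$. Given a Euclidean $k$-means instance as above and $N\ge N_\alpha$, a randomized algorithm runs in time $(\ell N)^{O(1)}$ and, with probability at least $2/3$, outputs a list that contains all $(1+\beta)$-approximate Voronoi partitions and only $(1+\alpha)$-approximate ones. In particular, it solves $k$-means exactly.*

**Proof:** Finite solutions of cost at most $\tau$ induce at most $N$ partitions, since $\tau<(1+\alpha)\mathsf{OPT}$. So Theorem 13, with the factors $(1+\beta)(1+\xi)^2$ and $(1+\beta)(1+\xi)$, finds $\mathsf{OPT}_F$ and all seeds.

Run a breadth-first search from their partitions, trying all moves and keeping the partitions with at most $k$ parts that pass the test of Lemma 14. Every kept partition has $\mathrm{val}\le(1+\xi)\tau<(1+\alpha)\mathsf{OPT}$, so at most $N$ are kept. (We stop if this bound is exceeded.) By Lemma 15, all the required partitions are reached. Evaluating each one at its centroids identifies the optimum. ■

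## 5 Lower Bounds

All complexity hypotheses here are taken to hold against randomized algorithms.

**Claim 17** *Under ETH, the time in Theorem 13 cannot be improved to $\ell^{O(1)}N^{o(1)}$.*

**Proof:** Given a graph on $n$ vertices, let $X=F$ be its vertex set, with distance 1 on edges and 2 on non-edges. Then $\mathsf{OPT}=n-k$ if and only if there is a dominating set of size $k$. The bound $N=2^n$ is valid, so we would solve Dominating Set in time $2^{o(n)}$, contradicting ETH [IPZ01]. ■

If no bound on $N_\alpha$ is known, we can try $N=2,4,8,\dots$. With constant probability we then hold an optimal solution after $(\ell N_\alpha)^{O(1)}$ steps. However, we cannot know when to stop.

**Claim 18** *Under Gap-ETH, for $\alpha\le1/2$, no algorithm solves every $k$-median instance and halts in time $(\ell N_\alpha)^{O(1)}$ without being given a bound on $N_\alpha$.*

**Proof:** Under Gap-ETH, no algorithm with time $f(k)\ell^{O(1)}$ distinguishes set systems in which $k$ sets cover the universe $Y$ from those in which any $k$ sets cover at most $2/3$ of it [CGK+19, Man20]. By copying elements, assume $M=|Y|>3k+18$.

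The data are $Y$ and $k$ extra points $y_1,\dots,y_k$. For each $i\le k$ and each set $W$, there is a center at distance 1 from $W\cup\{y_i\}$. One more center $z$, first in the order, is at distance 1 from all of $Y$. Other point-to-center distances are 3, and all remaining distances are 2.

In the first case $\mathsf{OPT}=M+k$. In the second, $M+k<\mathsf{OPT}\le M+k+2$, and any solution without $z$ costs at least $5M/3+k>\frac32\mathsf{OPT}$. So in the second case every near-optimal partition keeps $Y$ together, and $N_\alpha\le(k+1)^{k+1}$. Running the algorithm for the corresponding time, and accepting only if it finds cost $M+k$, distinguishes the cases. ■

**Claim 19** *Unless FPT = W[1], the guarantee of Theorem 16 with $\beta>0$ cannot be achieved in finite metrics.*

**Proof:** We reduce from Multicolored Clique. The candidate centers form $k$ groups: the vertices of each color, and the edges between each pair of colors. All nonzero distances lie in $[1,\min\{2,(1+\beta)^{1/p}\}]$. Hence every solution is $(1+\beta)$-approximate, and we may give each point any ranking of the centers.

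Each group has an anchor point, which ranks that group first and otherwise follows the order of $F$. If a group has no open center, its anchor shares the first open center with another anchor. So the anchors are all separated exactly when each group has one open center.

For each edge group and each of its two colors $i$, add two points. Both put that edge group and the vertex group $i$ first, ranked by the index of the color-$i$ vertex. One uses increasing order and the other decreasing order, with vertices preferred at equal indices. Both points join the anchor of group $i$ exactly when the chosen edge contains the chosen vertex.

Thus one specific partition is induced by a solution if and only if there is a clique. Since $n=O(k)$ and $N=n^n$ is a valid bound, listing the partitions would be an FPT algorithm. ■

## 6 Conclusions and Open Problems

We have shown that $k$-median and $k$-means can be hard only when many different Voronoi partitions are nearly optimal. Several questions remain. The exponent in our running time grows as $\alpha-\beta$ shrinks, and we have not tried to optimize it. Randomness is used only to draw the sample $Q$; can it be removed? For Euclidean data, can one drop the extra dimension, or treat $k$-median with unrestricted centers?

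Finally, we count two partitions as different even if they disagree on one point. Suppose instead that the near-optimal Voronoi partitions are covered by $N$ balls of small radius in the misclassification distance. Can one find a comparable cover in time polynomial in $N$? Our scan relies on exact counts, so this seems to need a new idea.
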